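\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb{R}}
\def\EX{\mathbb{E}}
\def\PR{\mathbb{P}}
\def\Z{\mathcal{Z}}
\def\F{\mathcal{F}}
\def\Lnc{\mathcal{L}_{\rm nc}}
\def\one{\mathbb{I}}
\def\ep{\varepsilon}
\def\stab{\epsilon_{\rm stab}}
\def\opt{\epsilon_{\rm opt}}
\def\risk{\epsilon_{\rm risk}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Stability, Optimization Error and Random Bits\\ in Non-convex Pairwise Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many random bits an algorithm for pairwise learning needs in order to be both stable and accurate. The losses are smooth, Lipschitz and possibly non-convex on the unit ball of $\R^d$, and their value on two identical examples does not depend on the model. The minimum error entropy (MEE) loss is an example. There are two main results. Firstly, for $b\le d$, the best excess risk of an $\ep$-uniformly stable algorithm with $n$ examples and $b$ random bits is
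\[
\min\Big\{1,\ \max\Big(1,\frac1{2^b\ep}\Big)\Big(\sqrt{\frac dn}+\frac d{\ep n}\Big)\Big\}
\]
up to a logarithmic factor. Thus $\log_2(1/\ep)$ bits are as good as unlimited randomness, however large the dimension, and each missing bit doubles the error. Below this threshold the optimization error obeys the same law. Secondly, for $d=1$ and every $b$, the smallest sum of stability and optimization error is $2^{-b}n^{-1/4}+(2^bn)^{-1/3}+n^{-1/2}$ up to logarithmic factors, and the MEE loss attains the worst case.
\end{abstract}

\section{Introduction}

In \emph{pairwise learning}, a model $w$ is charged a loss $\ell(w,z,z')$ on two examples at a time. Ranking \cite{AN}, AUC maximization, metric learning and the minimum error entropy (MEE) principle \cite{Hu} all take this form. The last of these is non-convex even for linear models.

Shen, Yang, Ying and Yuan \cite{SYYY} bound the excess risk of a pairwise algorithm by twice its stability plus its optimization error. This sum therefore cannot fall below the minimax risk, a fact which they use to derive lower bounds for stochastic gradient descent (SGD) with convex and strongly convex losses. Unlike the pointwise framework of Chen, Jin and Yu \cite{CJY}, theirs measures stability in expectation over the coin tosses of the algorithm. For convex Lipschitz losses the coins do not affect the best possible rate, since regularized empirical risk minimization already makes the sum $O(n^{-1/2})$. For non-convex losses, \cite{SYYY} gives a stability bound, proved by averaging over the random indices of SGD, but no trade-off.

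This leads us to ask \emph{how the trade-off depends on the number of coins that are averaged over}. A stable algorithm has to pass slowly from one well of the empirical risk to another as the data change. With plenty of randomness it can shift probability between the wells. With only a few possible seeds, the output for each seed has to travel across the barrier, and it is inaccurate on the way.

\vspace{2mm}
\noindent{\bf Main Contribution.} Our first contribution is the law displayed in the abstract (Corollary \ref{cor:main}). Its upper bound holds for all $b$ and $d$. Its lower bound holds when $b\le d$ or $2^b\ep\ge1$, and hence for all $b$ once $d\ge\log_2(1/\ep)$. It follows that, for $b\le d\le n$, the best sum of stability and optimization error is
\[
2^{-b/2}(d/n)^{1/4}+(d/n)^{1/2}
\]
up to a logarithmic factor. This expression reaches the minimax rate at $b=\frac12\log_2(n/d)$, at most half of the bits that SGD spends on drawing a single index. Our second contribution is the complete answer for the sum in dimension one (Corollary \ref{cor:one}). It has three regimes, it also reaches the minimax rate at $\frac12\log_2n$ bits, and its lower bound holds for MEE itself.

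The main new device in the upper bound is a rule which lets the seeds share one budget for movement (Lemma \ref{lem:shrink}). The lower bound counts the seeds that must be between wells at the same time. All results concern what is statistically possible, and our algorithms take time $n^{O(d)}$.

\vspace{2mm}
\noindent{\bf Related Work.} Uniform stability is due to Bousquet and Elisseeff \cite{BE}, and its randomized form to Elisseeff et al.\ \cite{EEP}. Hardt et al.\ \cite{HRS} applied the latter to SGD. Later stability analyses of pairwise algorithms include \cite{LLK,YLWYY}. Charles and Papailiopoulos \cite{CP} gave a non-convex example on which SGD is stable and gradient descent is not, which separates two particular algorithms.

The closest optimal trade-off is that of Dagan and Feldman \cite{DF}. They obtained the rate $\sqrt{d/n}+d/(\ep n)$, up to logarithms, for $\ep$-stable learning in VC dimension $d$, using subsampling and the exponential mechanism \cite{MT}. Chakraborty et al.\ \cite{CLB} studied minimax estimation under stability constraints. Neither work limits the randomness. We recover the rate of \cite{DF} with $\log_2(1/\ep)$ bits and determine what is lost with fewer.

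Random bits have been counted for replicability \cite{DPVV,HM} and differential privacy \cite{CSV,HM}. Those notions ask two runs to have identical outputs or close output distributions, whereas uniform stability allows the output to drift. We know of no earlier count for uniform stability. We borrow from that literature the use of a fixed point theorem to find a distribution on which the output is spread out \cite{CMY,BGHH}. We also use von Neumann's extraction of fair signs \cite{vN}, random exponential shifts \cite{MPX}, a derandomization in the manner of Newman \cite{New}, and Bobkov's approach to isoperimetry \cite{Bob,BG}.

\vspace{2mm}
\noindent{\bf Organization of this paper.} Section \ref{sec:pre} gives the definitions. Section \ref{sec:upper} constructs stable algorithms, and Section \ref{sec:trade} presents the lower bounds and the trade-off. Section \ref{sec:mee} treats MEE, and Section \ref{sec:end} lists open questions. Three proofs are placed in the appendices.

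\section{Preliminaries}\label{sec:pre}

Let $\Omega$ be the closed unit ball of $\R^d$, and let $\Z$ be a Borel subset of a Euclidean space. The sample $S=(z_1,\dots,z_n)$, $n\ge2$, is i.i.d.\ from a distribution $D$ on $\Z$. The population and empirical risks are
\[
R(w)=\EX_{z,z'\sim D}\,\ell(w,z,z'),\qquad R_S(w)=\frac2{n(n-1)}\sum_{i<j}\ell(w,z_i,z_j).
\]
Two samples are \emph{neighbors} if they differ in at most one position. We write $\clip(t)=\min\{1,t_+\}$. Outside Section \ref{sec:mee}, $c$ and $C$ denote positive absolute constants which may change from line to line.

\subsection{Losses and Algorithms}

The class $\Lnc$ consists of the Borel losses $\ell:\Omega\times\Z\times\Z\to[0,1]$, on any such $\Z$, which are symmetric in $(z,z')$, are $1$-Lipschitz with $1$-Lipschitz gradient in $w$, and satisfy
\begin{equation}\label{eq:diag}
\ell(w,z,z)\ \text{does not depend on } w .
\end{equation}
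Condition \eqref{eq:diag} says that comparing an example with itself reveals nothing about the model. After scaling, the metric learning and MEE losses in \cite{SYYY} belong to $\Lnc$. So does their AUC loss, once it is symmetrized and its regularizer is removed.

\begin{definition}
An algorithm with $b$ random bits is a list of $N=2^b$ Borel maps $A_1,\dots,A_N:\Z^n\to\Omega$. Its output is $A(S)=A_s(S)$, where the \emph{seed} $s$ is uniform on $\{1,\dots,N\}$ and independent of $S$. The maps may depend on $\ell$ and $n$, but not on $D$.
\end{definition}

An example is projected SGD, with any step sizes and any averaging, whose index sequence is drawn from a list of $N$ sequences.

\subsection{Stability and Error Decomposition}

The random uniform stability \cite{EEP,SYYY} of $A$ is
\[
\stab(A)=\sup\big|\EX_A[\ell(A(S),z,z')-\ell(A(S'),z,z')]\big|,
\]
where the supremum runs over all neighbors $S,S'$ and all $z,z'\in\Z$. The worst-case optimization error and excess risk are
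\[
\opt(A)=\sup_D\EX\big[R_S(A(S))-\min_\Omega R_S\big],\qquad
\risk(A)=\sup_D\EX\big[R(A(S))-\min_\Omega R\big].
\]
It is shown in \cite[Section 2]{SYYY}, by an argument which applies to every algorithm and does not use convexity, that
\begin{equation}\label{eq:dec}
\risk(A)\le2\stab(A)+\opt(A).
\end{equation}
For $0<\ep\le1$, with infima taken over algorithms with $b$ random bits, define
\[
\mathcal E_{\rm risk}(b,\ep)=\sup_{\ell\in\Lnc}\ \inf_{\stab(A)\le\ep}\risk(A),\qquad
\mathcal V(b)=\sup_{\ell\in\Lnc}\inf_A\,\{2\stab(A)+\opt(A)\},
\]
and define $\mathcal E_{\rm opt}(b,\ep)$ like $\mathcal E_{\rm risk}(b,\ep)$ with $\opt$ in place of $\risk$. Our rates are expressed through $H=d\log(3n)$ and
\[
\Psi(x)=\min\Big\{1,\max\Big(1,\frac1{N\ep}\Big)\Big(\sqrt{\frac xn}+\frac x{\ep n}\Big)\Big\},\qquad
\rho=\frac1{Nn^{1/4}}+\frac1{(Nn)^{1/3}}+\frac1{\sqrt n}.
\]

\section{Stability Analysis of Algorithms with Few Random Bits}\label{sec:upper}

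Our algorithms take most of the randomness they need from the order of the sample. The difficulty is that they must remain stable on every sample, including those on which this source fails.

\subsection{Warm-up: Signs, Shrinkage and a Race}

Fix points $v_1,\dots,v_M\in\Omega$, with $M\le(3n)^d=e^H$, such that every point of $\Omega$ is within $1/n$ of one of them. Let $m=\lfloor n/2\rfloor$. For $i\le m$, let $\sigma_i$ be $-1$, $0$ or $1$ according as $z_{2i-1}$ precedes, equals or follows $z_{2i}$ in lexicographic order. Put $q=\PR(z\ne z')$, so that $Q=\sum_i|\sigma_i|$ is binomial with parameters $(m,q)$. Let $q_S$ be the fraction of pairs $i<j$ with $z_i\ne z_j$, so that $\EX q_S=q$. We use two facts.
\begin{itemize}
\item[(F1)] Let $\F$ be generated by the unordered pairs $\{z_{2i-1},z_{2i}\}$, together with $z_n$ if $n$ is odd. Then $R_S$, $q_S$ and the support of $\sigma$ are determined by $\F$. Given $\F$, the nonzero $\sigma_i$ are independent uniform signs.
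\item[(F2)] By \eqref{eq:diag}, $R_S$ is $q_S$-Lipschitz and $\max R_S-\min R_S\le q_S$.
\end{itemize}

Each seed will choose a point $v_j$ with some margin $g_s\ge0$. Before its choice changes, its output must be shrunk to the origin. The next lemma does this with little total movement, while shrinking few seeds. For $0<\kappa\le1$ and $g\in[0,\infty)^{N'}$ put
\[
B(g)=\sup_{t\ge0}\big(\#\{s:g_s\le t\}-\kappa t\big),\qquad
\mu_s(g)=\Big(1-\frac{\kappa g_s}{B(g)}\Big)_+,
\]
with $\mu_s(g)=0$ if $B(g)=0$.

\begin{lemma}\label{lem:shrink}
\begin{itemize}
\item[(a)] If $g_s=0$ then $\mu_s(g)=1$. At most $2B(g)$ of the $\mu_s(g)$ are positive.
\item[(b)] $\sum_s|\mu_s(g)-\mu_s(g')|\le12\kappa\|g-g'\|_\infty$.
\item[(c)] Suppose that the $g_s$ are independent, that $\PR(g_s\le t)\le3p(t+1)$ for $t\ge0$, and that $33N'p\le\kappa$. Then $\EX B(g)\le66N'p/\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
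(a) If $g_s=0$ then $B\ge1$, so $\mu_s=1$. Taking $t=B/\kappa$ in the definition of $B$ gives the second claim.

(b) Let $\delta=\|g-g'\|_\infty$, and use primes for the values at $g'$. Then $|B-B'|\le\kappa\delta$. Since $B\mu_s=(B-\kappa g_s)_+$,
\[
B(\mu_s-\mu_s')=(B\mu_s-B'\mu_s')+(B'-B)\mu_s'\le3\kappa\delta .
\]
At most $2B$ indices have $\mu_s>\mu'_s$, so $\sum_s(\mu_s-\mu'_s)_+\le6\kappa\delta$. Now exchange $g$ and $g'$.

(c) Let $g_{(k)}$ be the $k$th smallest coordinate. Then $B=\max_k(k-\kappa g_{(k)})_+\le\sum_kk\,\one\{g_{(k)}\le k/\kappa\}$. With $y=6eN'p/\kappa\le1/2$, we have
$\PR(g_{(k)}\le k/\kappa)\le\binom{N'}k(6pk/\kappa)^k\le y^k$. Hence $\EX B\le y/(1-y)^2\le4y$.
\end{proof}

The choices and margins come from a race. Fix $N',m'\le n$, $\nu>0$ and $p,\kappa\in(0,1]$ with $33N'p\le\kappa$, and put
\[
a=300\sqrt H,\qquad L=\lceil e^{282H}\rceil,\qquad Q_0=(16a/p)^2 .
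\]
A \emph{table} consists of vectors $c_{s,k}\in\{\pm1\}^{m'}$ and reals $G_{s,k,j}$ for $s\le N'$, $k\le L$ and $j\le M$. The inputs of the race are $\xi\in\{0,\dots,n\}^M$ and a vector $\sigma\in\{-1,0,1\}^{m'}$, whose support we call $U$. Define
\[
\gamma_j=\frac{e^{-\nu\xi_j}}{\sum_ie^{-\nu\xi_i}},\qquad
Z_{s,k}=\frac{\langle c_{s,k},\sigma\rangle}{\sqrt{\max(|U|,Q_0)}},\qquad
X_{s,k,j}=a(Z_{s,k}-18\sqrt H)+\log\gamma_j+G_{s,k,j}.
\]
For seed $s$, the candidate $(k,j)$ has score $X_{s,k,j}$, and an additional \emph{null} candidate has score $0$. The highest score wins, with ties broken in a fixed order. Let $\Gamma_s$ be the smaller of $1$ and the difference between the two highest scores, and put $g_s=(\Gamma_s/p-1)_+$. Let $\chi_s=(\xi_j-\min_i\xi_i)/n$ if $(k,j)$ wins, and $\chi_s=\one\{|U|\ge Q_0\}$ if the null candidate wins.

\begin{lemma}\label{lem:table}
There is a table such that, for every $\xi$ and every $U$, with $\sigma$ uniform among the vectors with support $U$,
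\[
\EX_\sigma\frac{B(g)}{N'}\le\frac{132p}\kappa+\frac1n,\qquad
\EX_\sigma\frac1{N'}\sum_s\chi_s\le\frac{2H}{\nu n}+\frac5n .
\]
\end{lemma}

The proof is in Appendix \ref{app:table}. The table is fixed in advance, so it costs no random bits.

\subsection{General dimension}

\begin{theorem}\label{thm:upper}
For every $\ell\in\Lnc$, $b\ge0$ and $0<\ep\le1$, there is an algorithm with $b$ random bits such that $\stab(A)\le\ep$, $\opt(A)\le C\Psi(H)$ and $\risk(A)\le C\Psi(H)$.
\end{theorem}

\begin{proof}
If $N\ep>1$, discard bits until $1/2<N\ep\le1$. We may thus assume that $\kappa:=N\ep\le1$. Put $\eta=\sqrt{H/n}+H/(\ep n)$. It suffices to find $A$ such that, for all neighbors,
\begin{equation}\label{eq:goal}
\sum_s\|A_s(S)-A_s(S')\|\le C\kappa,
\end{equation}
and such that $\opt(A)\le C\eta/\kappa$. Indeed, \eqref{eq:goal} gives $\stab(A)\le C\ep$, and replacing $\ep$ by $\ep/C$ changes $\Psi$ by a constant factor. Also, Hoeffding's inequality for U-statistics \cite{Hoe} and a union bound over the $v_j$ give $\EX\sup_\Omega|R-R_S|\le C\sqrt{H/n}$, whence $\risk(A)\le\opt(A)+C\sqrt{H/n}$. We assume $\eta\le1/100$, as otherwise a constant algorithm will do. Then $N\le1/\ep\le m/8$.

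\medskip
1) \emph{An algorithm for a given lower bound on $qm$.} Let $0<Y\le n$, and put
\[
p=10^{10}\Big(\sqrt{\frac HY}+\frac H{\ep Y}\Big),\qquad \nu=\min\{\ep,\sqrt{H/n}\}.
\]
We construct an algorithm $A^Y$ which satisfies \eqref{eq:goal} and
\begin{equation}\label{eq:level}
\EX[R_S(A^Y(S))-\min R_S]\le C(qp/\kappa+\eta)\qquad\text{whenever }qm\ge Y.
\end{equation}
If $p>\kappa/66$, the output $0$ works by (F2). Otherwise let $J\ge1$ be the least power of two with $J\ge33p/\ep$. Then $J\le\max(1,66p/\ep)\le N$. Divide the seeds into $J$ groups of size $N'=N/J$, so that $33N'p\le\kappa$. Give the groups disjoint blocks of $m'=\lfloor m/J\rfloor$ coordinates of $\sigma$.

Each group runs the race, with the table of Lemma \ref{lem:table}, on its block and on $\xi_j=\lfloor nR_S(v_j)\rfloor$. It then computes $\mu_s$ from its own margins. Seed $s$ outputs $(1-\mu_s)v_j$ if $(k,j)$ wins, and $0$ if the null candidate wins.

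We first check \eqref{eq:goal}. Replacing one example changes each $\xi_j$ by at most $2$, and hence each $\log\gamma_j$ by at most $4\nu$. It changes at most one $\sigma_i$. In the block containing $i$, let $u$ and $u'$ be the two values of $\max(|U|,Q_0)$. Since $|u-u'|\le1$, each $Z_{s,k}$ changes by at most
\[
2u^{-1/2}+u'\,|u^{-1/2}-u'^{-1/2}|\le3/\sqrt{Q_0}.
\]
So the scores change by at most $3p/16+4\nu\le p/4$ in one group, and by at most $4\nu$ in the others. If the winner for $s$ changes, then $\Gamma_s\le p/2$ on both samples, so $\mu_s=1$ on both and both outputs are $0$. Otherwise the output moves by at most the change in $\mu_s$. Lemma \ref{lem:shrink}(b) bounds the total movement by $12\kappa(\frac12+8J\nu/p)$. This is at most $C\kappa$, because $J\nu/p\le\max(\nu/p,66\nu/\ep)\le66$.

We next check \eqref{eq:level}. We have $Yp^2\ge10^{10}H\max(1,p/\ep)\ge10^{10}HJ/66$, which gives $Y\ge4JQ_0$. Each block therefore has $\EX|U|\ge qm/(2J)\ge2Q_0$, and Chernoff's bound gives $\PR(|U|<Q_0)\le e^{-Q_0/4}\le1/n$. By (F2) and the choice of the $v_j$,
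\[
R_S(A^Y_s(S))-\min R_S\le q_S\one\{\mu_s>0\}+\chi_s+\frac2n+\one\{|U|<Q_0\}.
\]
Average over $s$ and condition on $\F$. Now (F1), Lemma \ref{lem:shrink}(a), Lemma \ref{lem:table} and $H/(\nu n)\le\eta$ give \eqref{eq:level}.

\medskip
2) \emph{Adapting to $q$.} Let $l_0$ be the least integer with $2^{l_0}\ge1/\ep$, and let $l_1\ge l_0$ be the largest with $2^{l_1}\le m/4$. Write $A^{(l)}$ for $A^Y$ with $Y=2^{l-2}$. Use $A^{(l_0)}$ if $Q\le2^{l_0}$, and use $A^{(l_1)}$ if $Q\ge2^{l_1}$. For $2^l\le Q\le2^{l+1}$ with $l_0\le l<l_1$, put
\[
A_s=(1-\phi_{l,s})A_s^{(l)}+\phi_{l,s}A_s^{(l+1)},\qquad
\phi_{l,s}=\clip\Big(\kappa\Big(Q-2^l-\frac{(s-1)2^l}N\Big)\Big).
\]
Since $1/\kappa\le2^l/N$, the intervals on which $0<\phi_{l,s}<1$ are disjoint and lie inside $(2^l,2^{l+1})$. Thus the definitions agree at the endpoints, and a unit change in $Q$ changes the weights $\phi_{l,s}$ by at most $\kappa$ in total. Two neighbors involve at most two of the algorithms $A^{(l)}$, so \eqref{eq:goal} holds.

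Let $\bar Q=qm$. If $\bar Q\le8H/\ep$, then the error is at most $q\le C\eta$ by (F2). Otherwise the event $\{\bar Q/2\le Q\le2\bar Q,\ q_S\le2q\}$ has probability at least $1-1/n$. This follows from Chernoff's bounds, which apply to $mq_S$ because its moment generating function is at most that of $Q$ \cite[Section 5]{Hoe}.

On this event we only use algorithms $A^Y$ with $\bar Q/32<Y\le\bar Q$. There are at most five of them, and each has $qp\le C\eta$. Errors are nonnegative, so by \eqref{eq:level} the seeds without a fractional weight contribute at most $C\eta/\kappa$.

A given seed has a fractional weight for at most $6/\kappa$ values of $Q$ in $[\bar Q/2,2\bar Q]$. If there is such a value, then $\bar Q/2\le m/4$, so $q\le1/2$, and every value of $Q$ has probability at most $C/\sqrt{\bar Q}$. By (F2), fractional weights contribute at most $Cq/(\kappa\sqrt{\bar Q})\le C\eta/\kappa$. This completes the proof.
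\end{proof}

\subsection{One-dimensional case}

On a line the seeds can be kept in order, so that they cross a barrier one at a time. This gives a better dependence on $N$.

\begin{theorem}\label{thm:line}
Let $d=1$. For every $\ell\in\Lnc$ and $b\ge0$, there is an algorithm with $b$ random bits such that $\stab(A)\le C\rho$ and $\opt(A)\le C\rho H^{3/2}$.
\end{theorem}

\begin{proof}
Discarding bits, we may assume $N\le\sqrt n$ at the cost of a constant factor in $\rho$. Put $\ep=\max\{N^{-1}n^{-1/4},(Nn)^{-1/3}\}$, so that $n^{-1/2}\le\ep\le1/N$. Give $v_j$ probability proportional to $\exp(-R_S(v_j)/\ep)$. Let $W_S$ be the quantile function of this distribution, extended by $-1$ on $(-\infty,0]$ and by $1$ on $(1,\infty)$. Define
\[
\tau=\frac1{2N}\clip\Big(\frac12+\frac{\sum_i\sigma_i}{2\sqrt{nH}}\Big),\qquad
I_s=\frac{s-1}N+\tau+\Big[0,\frac\ep2\Big],\qquad
A_s(S)=\frac2\ep\int_{I_s}W_S(t)\,dt .
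\]
Note that $I_s\subseteq[(s-1)/N,s/N]$.

Replacing one example changes the distribution by at most $4/(\ep n)$ in total variation, and changes $\tau$ by at most $1/(N\sqrt n)$. Let $\lambda$ be the sum of these two numbers. Then $W_S(t-\lambda)\le W_{S'}(t+\tau'-\tau)\le W_S(t+\lambda)$ for all $t$. Hence
\[
\frac1N\sum_s|A_s(S)-A_s(S')|\le\frac2{N\ep}\int_\R[W_S(t+\lambda)-W_S(t-\lambda)]\,dt=\frac{8\lambda}{N\ep}\le40\ep .
\]

For the error, let $\omega$ be the Stieltjes measure of $W_S$, which has mass $2$. By (F2), $R_S(A_s)\le R_S(W_S(t))+q_S\,\omega(I_s)$ for every $t\in I_s$. The set of $t\in(0,1)$ with $R_S(W_S(t))>\min_jR_S(v_j)+2H\ep$ has length at most $Me^{-2H}\le1/n$. Averaging over $t$ and $s$ gives
\[
\frac1N\sum_sR_S(A_s)-\min R_S\le2H\ep+\frac1n+\frac2{N\ep n}+\frac{q_S}N\sum_s\omega(I_s).
\]
The first three terms add up to at most $CH\ep$. For the last, condition on $\F$, which determines $\omega$. A given $t$ can lie in $I_s$ for at most two fixed values of $s$. For each of them, $t\in I_s$ requires that $|\sum_i\sigma_i|\ge\sqrt{nH}$, or that $\sum_i\sigma_i$ lie in a fixed interval of length $2N\ep\sqrt{nH}\ge1$. These events have probability at most $1/n$ and $CN\ep\sqrt{nH/(Q+1)}$, respectively. Integrate over $\omega$. For $q>0$, the Cauchy--Schwarz inequality gives
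\[
\Big(\EX\frac{q_S}{\sqrt{Q+1}}\Big)^2\le\EX q_S\cdot\EX\frac1{Q+1}\le q\cdot\frac1{q(m+1)}\le\frac2n ,
\]
and the left side vanishes for $q=0$. So the last term has expectation at most $C\ep\sqrt H$, which proves the theorem.
\end{proof}

\section{Trade-off between Stability, Optimization Error and Randomness}\label{sec:trade}

\subsection{Minimax Lower Bounds}

The lower bounds rest on an isoperimetric inequality of the type studied in \cite{Bob,BG}. Let $I(t)=t\sqrt{\log(e/t)}$ with $I(0)=0$. This function is increasing and concave on $[0,1]$. Let $\Var_i$ denote the variance over $z_i$ with the other examples fixed.

\begin{lemma}\label{lem:iso}
For every $D$ and every Borel $f:\Z^n\to[0,1]$,
\[
I(\EX f)\le\EX I(f)+\EX\Big(\frac54\sum_{i=1}^n\Var_if\Big)^{1/2}.
\]
\end{lemma}

A proof is included in Appendix \ref{app:iso}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_*\in(0,1)$ and, for each $d$, a loss $\ell\in\Lnc$ such that the following hold for all $n\ge2$ and $0<\ep\le1$.
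\begin{itemize}
\item[(a)] If $A$ has $b\le d$ random bits, $\stab(A)\le\ep$ and $N\ep\le c_*$, then both $\opt(A)$ and $\risk(A)$ are at least $c\Psi(d)$.
\item[(b)] If $A$ has any amount of randomness and $\stab(A)\le\ep$, then $\risk(A)\ge c\min\{1,\sqrt{d/n}+d/(\ep n)\}$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:lower}. Part (a) is the new bound. Part (b) is a reduction to known results on classification.

\subsection{The Optimal Trade-off}

\begin{corollary}\label{cor:main}
\begin{itemize}
\item[(a)] If $b\le d$ or $2^b\ep\ge1$, then $c\Psi(d)\le\mathcal E_{\rm risk}(b,\ep)\le C\Psi(H)\le C\Psi(d)\log(3n)$.
\item[(b)] If $b\le d$ and $2^b\ep\le c_*$, the same bounds hold for $\mathcal E_{\rm opt}(b,\ep)$.
\item[(c)] If $b\le d\le n$, then
\[
c\Big\{2^{-b/2}\Big(\frac dn\Big)^{1/4}+\Big(\frac dn\Big)^{1/2}\Big\}\le\mathcal V(b)\le
C\Big\{2^{-b/2}\Big(\frac Hn\Big)^{1/4}+\Big(\frac Hn\Big)^{1/2}\Big\}.
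\]
\end{itemize}
\end{corollary}

\begin{proof}
The upper bounds in (a) and (b) are Theorem \ref{thm:upper}. For the lower bounds, use Theorem \ref{thm:lower}(a) if $N\ep\le c_*$, and Theorem \ref{thm:lower}(b) otherwise.

The upper bound in (c) is trivial if $H>n$. If $H\le n$, apply Theorem \ref{thm:upper} with $\ep=\max\{N^{-1/2}(H/n)^{1/4},(H/n)^{1/2}\}$. For the lower bound, take the loss of Theorem \ref{thm:lower} and suppose that $2\stab(A)+\opt(A)\le V\le1$. By \eqref{eq:dec}, both the stability and the excess risk are at most $V$. Hence $V\ge c\min\{1,\max(1,1/(NV))\sqrt{d/n}\}$, which rearranges to the claim.
\end{proof}

\section{Example: Minimum Error Entropy Principle}\label{sec:mee}

Let $z=(x,y)$ range over $\|x\|\le B_1$, $|y|\le B_2$. The MEE loss with scaling parameter $h$, as considered in \cite{SYYY}, is
\[
\ell(w,z,z')=1-\exp\Big(-\frac{((y-y')-(x-x')^\top w)^2}{2h^2}\Big).
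\]
In this section constants may depend on $h$, $B_1$ and $B_2$.

\begin{theorem}\label{thm:mee}
Let $B_1>0$ and $0<h<B_2$. For every $d\ge1$ and $b\ge0$, every algorithm for the MEE loss with $b$ random bits satisfies $2\stab(A)+\opt(A)\ge c\rho$.
\end{theorem}

\begin{proof}
Let $V>0$ be any upper bound on the sum. By \eqref{eq:dec}, it bounds both the stability and the excess risk. We may assume that $V$ is below a small constant.

Put $a=\min(B_1,B_2-h)$, $z_0=(0,0)$ and $z_\pm=(ae_1,\pm B_2)$. Only the first coordinate of the model matters, and we call it $w\in[-1,1]$. The loss on $(z_+,z_-)$ is constant, and $\ell(w,z_0,z_\pm)=1-g_\pm(w)$ with $g_\pm(w)=\exp(-(B_2\mp aw)^2/2h^2)$. Since $B_2-a\ge h$, both $g_\pm$ are strictly convex. Define
\[
\Delta=(g_+-g_-)(1),\qquad t(w)=\frac{(g_+-g_-)(w)}\Delta,\qquad e(w)=(g_++g_-)(1)-(g_++g_-)(w).
\]
The function $t$ is odd and increasing with $t(1)=1$. The function $e$ is concave with $e(\pm1)=0$ and $e(0)>0$. Hence $1-|t(w)|\le C(1-|w|)\le Ce(w)$.

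For $|\theta|\le1/2$, let $D_\theta$ give mass $1/2$ to $z_0$ and mass $(1\pm\theta)/4$ to $z_\pm$. Then
\begin{equation}\label{eq:mee}
R(w)-\min R=\tfrac14\big[e(w)+\Delta(|\theta|-\theta t(w))\big].
\end{equation}
Put $u(S)=\sum_s(1+t(A_s(S)))/2\in[0,N]$. Testing stability on $(z_0,z_\pm)$ shows that $u$ changes by at most $NV/\Delta$ between neighbors. Since $\dist(u,\mathbb Z)\le\sum_s(1-|t(A_s)|)/2$, \eqref{eq:mee} gives
\begin{equation}\label{eq:dist}
\EX_\theta\dist(u,\mathbb Z)\le CNV .
\end{equation}
Let $\varphi$ equal $k$ on $[k-\frac38,k+\frac38]$ for each integer $k$, and interpolate linearly in between. It is $4$-Lipschitz, and $|\varphi(u)-u|\le5\dist(u,\mathbb Z)$. Put $F=\varphi(u)/N\in[0,1]$ and $\theta_0=32V/\Delta$. By \eqref{eq:mee}, $\EX_{\theta_0}u/N\ge15/16$ and $\EX_{-\theta_0}u/N\le1/16$. By \eqref{eq:dist}, for small $V$,
\begin{equation}\label{eq:ends}
\EX_{\theta_0}F\ge7/8,\qquad \EX_{-\theta_0}F\le1/8 .
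\end{equation}

1) By \eqref{eq:ends}, $D_{\theta_0}^n$ and $D_{-\theta_0}^n$ have total variation distance at least $3/4$. Their Kullback--Leibler divergence is at most $Cn\theta_0^2$, so Pinsker's inequality gives $V\ge cn^{-1/2}$. Since $\rho\le3\max(1/N,n^{-1/2})$, we may assume from now on that $NV$ is below a small constant.

Then $u$ changes by at most $1/8$ between neighbors. Let $T=\{S:\dist(u,\mathbb Z)>1/4\}$, so that $\PR_\theta(T)\le CNV$. For $S\notin T$, the number $NF(S)$ is an integer, and $F$ takes the same value at all neighbors of $S$.

2) Let $S^{i,\pm}$ be $S$ with $z_i$ replaced by $z_\pm$. Differentiating the product measure gives
\[
\frac d{d\theta}\EX_\theta F=\frac14\sum_i\EX_\theta[F(S^{i,+})-F(S^{i,-})]\le CnV\,\PR_\theta(T)\le CnNV^2 .
\]
Integrating over $[-\theta_0,\theta_0]$ and using \eqref{eq:ends}, we obtain $V\ge c(Nn)^{-1/3}$.

3) Let $f=\clip(NF-\lfloor N/2\rfloor)$. Since $N$ is $1$ or even, $2F-1\le f\le2F$. By \eqref{eq:ends} and continuity, $\EX_\theta f=1/2$ for some $\theta$. Outside $T$ we have $I(f)=f$ and $\Var_if=0$ for all $i$. Between neighbors, $f$ changes by at most $CNV$. Lemma \ref{lem:iso} yields
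\[
0.15\le I(\tfrac12)-\tfrac12\le\PR_\theta(T)\,(1+CNV\sqrt n)\le CNV+CN^2V^2\sqrt n .
\]
As $NV$ is small, $V\ge cN^{-1}n^{-1/4}$. The three bounds together prove the theorem.
\end{proof}

A constant multiple of the MEE loss belongs to $\Lnc$. Theorems \ref{thm:line} and \ref{thm:mee} therefore give the following.

\begin{corollary}\label{cor:one}
For $d=1$ and every $b\ge0$, $c\rho\le\mathcal V(b)\le C\rho\log^{3/2}(3n)$. The same bounds hold for the MEE loss alone when $0<h<B_2$.
\end{corollary}

The three terms of $\rho$ dominate for $N\le n^{1/8}$, for $n^{1/8}\le N\le n^{1/2}$, and for $N\ge n^{1/2}$. In particular, \eqref{eq:dec} can certify the rate $O(n^{-1/2})$ for MEE only if the algorithm has $\frac12\log_2n-O(1)$ random bits. Corollary \ref{cor:one} also shows that Corollary \ref{cor:main}(c) needs some restriction on $b$ in terms of $d$.

\section{Conclusion}\label{sec:end}

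We have determined, up to logarithmic factors, how randomness enters the trade-off between stability and error in non-convex pairwise learning, for $b\le d$ and, for the sum of the two, for $d=1$. An $\ep$-stable algorithm never needs more than about $\log_2(1/\ep)$ bits for nearly optimal excess risk, and in high dimension every missing bit doubles its error.

Several questions remain. Firstly, our bounds do not match when $1<d<b<\log_2(1/\ep)$, and we do not know whether the logarithmic factors are needed. Secondly, our algorithms use the order of the sample, and permutation-invariant algorithms may need more bits. Finally, it would be interesting to count the bits needed by efficient algorithms, such as SGD, when the goal is a stationary point.

\appendix

\section{Proof of Lemma \ref{lem:table}}\label{app:table}

Draw the entries of the table independently, with $c_{s,k}$ uniform and $e^{-G_{s,k,j}}$ standard exponential. Let $\Phi_1$ and $\Phi_2$ be the two left sides in the lemma, viewed as functions of the table.

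\medskip
1) \emph{Expectations.} Fix $\xi$, $\sigma$ and $s$, and condition on the $c_{s,k}$. The variables $e^{-X_{s,k,j}}$ are independent exponentials with rates $\gamma_j\exp(a(Z_{s,k}-18\sqrt H))$. Let $W$ be the total rate. The smallest variable $T$ is exponential with rate $W$, and its index $j$ has law $\gamma$. The null candidate wins with probability $e^{-W}$.

Let $0\le u<1$. By lack of memory, the second smallest variable is at most $e^uT$ with probability at most $W(e^u-1)\EX T\le2u$. The density of $-\log T$ is at most $1/e$, so $\PR(|\log T|\le u)\le u$. If $\Gamma_s\le u$, then one of these two events occurs. Hence $\PR(\Gamma_s\le u)\le3u$, a bound which is trivial for $u\ge1$. It follows that $\PR(g_s\le t)\le3p(t+1)$. The seeds use independent parts of the table, so Lemma \ref{lem:shrink}(c) gives $\EX\Phi_1\le66p/\kappa$.

Suppose next that $r:=|U|\ge Q_0$, so that $r\ge400H$. A sum of $r$ signs can take some value $v\in[19\sqrt{Hr},20\sqrt{Hr}]$. Recall that $\binom ri\ge2^{r\,{\rm h}(i/r)}/(r+1)$, where the binary entropy satisfies ${\rm h}(t)\ge4t(1-t)$. Therefore
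\[
\PR(\langle c_{s,k},\sigma\rangle=v)\ge\frac{2^{-v^2/r}}{r+1}\ge e^{-279H}.
\]
Except with probability $\exp(-e^{3H})\le1/n$, some $k$ thus has $Z_{s,k}\ge19\sqrt H$. In that case $W\ge e^{300H}$, and so the null candidate wins with overall probability at most $2/n$.

Finally, $\nu\sum_j\gamma_j\xi_j+\sum_j\gamma_j\log\gamma_j=-\log\sum_je^{-\nu\xi_j}\le\nu\min_j\xi_j$. This gives $\sum_j\gamma_j(\xi_j-\min_i\xi_i)\le H/\nu$, and hence $\EX\Phi_2\le H/(\nu n)+2/n$.

\medskip
2) \emph{One table for all inputs.} Condition on the event that every $G_{s,k,j}$ is at most $285H$. Its complement has probability at most $N'LMe^{-285H}\le1/2$. The conditioning preserves independence, and it at most doubles the two expectations.

Now $X_{s,k,j}>-1$ forces $Z_{s,k}>17\sqrt H$. For fixed $c_{s,k}$ and $U$, Hoeffding's inequality shows that this happens for at most a fraction $e^{-289H/2}$ of the vectors $\sigma$. A score of at most $-1$ affects neither the winner nor $\Gamma_s$, because the null candidate scores $0$. Moreover, changing one $g_s$ changes $B(g)$ by at most $1$, and $0\le\chi_s\le1$.

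Consequently, replacing one block $(c_{s,k},(G_{s,k,j})_j)$ changes $\Phi_1$ and $\Phi_2$ by at most $2e^{-289H/2}/N'$. The squares of these $N'L$ bounds sum to at most $8e^{-7H}$. By McDiarmid's inequality, $\Phi_i$ exceeds its conditional mean by more than $1/n$ with probability at most $\exp(-e^{7H}/4n^2)\le\exp(-e^{5H})$. The number of triples $(i,\xi,U)$ is at most $2(n+1)^M2^n\le\exp(e^{2H})$. A union bound gives the required table. \hfill$\Box$

\section{Proof of Lemma \ref{lem:iso}}\label{app:iso}

We first show that, on any probability space,
\begin{equation}\label{eq:one}
I(\EX f)^2\le(\EX I(f))^2+\tfrac54\Var f .
\end{equation}
Assume $\bar f=\EX f>0$. Let $f'$ be an independent copy of $f$, and put $\lambda=\log(e/f)$ and $\lambda'=\log(e/f')$. Terms with a vanishing factor $f$ or $f'$ are read as zero. Expanding the square gives
\[
I(\bar f)^2-(\EX I(f))^2=\bar f\,\EX[f\log(f/\bar f)]+\tfrac12\EX\big[ff'(\sqrt\lambda-\sqrt{\lambda'})^2\big].
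\]
The first term is at most $\Var f$, since $\log t\le t-1$. For the second, $\lambda,\lambda'\ge1$ gives $|\sqrt\lambda-\sqrt{\lambda'}|\le\frac12|\log f-\log f'|$. Also $\sqrt{ff'}\,|\log f-\log f'|\le|f-f'|$, since the geometric mean is at most the logarithmic mean. So the second term is at most $\frac18\EX(f-f')^2=\frac14\Var f$, and \eqref{eq:one} follows.

We now prove by induction on $n$, as in \cite{Bob}, the stronger inequality
$I(\EX f)\le\EX\big(I(f)^2+\frac54\sum_i\Var_if\big)^{1/2}$. The case $n=0$ is trivial. Let $\EX_n$ denote integration over $z_n$, and put $g=\EX_nf$. For $i<n$, Minkowski's inequality gives $\sqrt{\Var_ig}\le\EX_n\sqrt{\Var_if}$. Applying \eqref{eq:one} in the variable $z_n$, and then the convexity of the Euclidean norm, we get
\begin{align*}
\Big(I(g)^2+\frac54\sum_{i<n}\Var_ig\Big)^{1/2}
&\le\Big((\EX_nI(f))^2+\frac54\sum_{i\le n}\big(\EX_n\sqrt{\Var_if}\big)^2\Big)^{1/2}\\
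&\le\EX_n\Big(I(f)^2+\frac54\sum_{i\le n}\Var_if\Big)^{1/2}.
\end{align*}
The induction hypothesis for $g$ finishes the proof. \hfill$\Box$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\emph{The loss.} In this appendix, let $M=2^{8d}$ and $r=1/512$. By a volume argument, there are points $v_1,\dots,v_M\in\Omega$ at mutual distance at least $2r$. Let $\beta_j(w)=(1-\|w-v_j\|^2/r^2)_+^2$. At each $w$, at most one $\beta_j$ is positive. Each $\beta_j$ is $(2/r)$-Lipschitz with an $(8/r^2)$-Lipschitz gradient. With $c_0=r^2/16$, define
\[
f(w,\zeta)=c_0\Big(2-\sum_j(1+\zeta_j)\beta_j(w)\Big),\qquad\zeta\in[0,1]^M .
\]
Then
\begin{equation}\label{eq:gap}
\frac{f(w,\zeta)-\min_\Omega f(\cdot,\zeta)}{c_0}=\Big(1-\sum_j\beta_j(w)\Big)+\Big(\max_j\zeta_j-\sum_j\zeta_j\beta_j(w)\Big),
\end{equation}
and both brackets are nonnegative. An example $z$ consists of a vector $\zeta\in\{0,1\}^M$ and a tag in $[0,1]$. The loss
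\[
\ell(w,z,z')=\tfrac12\big(f(w,\zeta)+f(w,\zeta')\big)\,\one\{z\ne z'\}
\]
belongs to $\Lnc$. The tags will be uniform and independent of $\zeta$. Hence $R=f(\cdot,\EX\zeta)$, and almost surely $R_S=f(\cdot,\bar\zeta)$, where $\bar\zeta$ is the sample mean.

Put $u_j(S)=\sum_s\beta_j(A_s(S))$. Given neighbors $S,S'$, test stability on two examples with different tags and the same $\zeta$. Do this first for $\zeta_j=\one\{u_j(S)>u_j(S')\}$ and then for its complement. Subtracting the two bounds gives
\begin{equation}\label{eq:l1}
\sum_j|u_j(S)-u_j(S')|\le2N\ep/c_0 .
\end{equation}

\medskip
\emph{Part (a).} Take $c_*=c_0/8$, so that the right side of \eqref{eq:l1} is at most $1/4$. Let $\eta$ be either $\opt(A)$ or $\risk(A)$. We may assume $\eta\le c_0/4$.

At least $\lceil u_j\rceil$ seeds have $\beta_j(A_s)>0$, so $\sum_j\lceil u_j\rceil\le N$. Let $K(S)$ be the number of $j$ for which the fractional part of $u_j$ lies in $(0,3/4)$. Then
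\begin{equation}\label{eq:def}
\frac K4\le\sum_j(\lceil u_j\rceil-u_j)\le N-\sum_ju_j=:\Delta(S).
\end{equation}
Let $\psi$ equal $k$ on $[k-\frac12,k+\frac14]$ for each integer $k$, and interpolate linearly in between. It is $4$-Lipschitz, and $u-(\lceil u\rceil-u)\le\psi(u)\le\lceil u\rceil$. Put $F_j=\psi(u_j)/N\ge0$. At most $N$ of the $F_j$ are nonzero, and their sum is at most $1$. Since $I$ is increasing and concave, and $b\le d$,
\begin{equation}\label{eq:small}
\sum_jI(F_j)\le NI(1/N)=\sqrt{1+b\log2}\le1.31\sqrt d .
\end{equation}

We now choose the distribution. For $\pi\in[0,1]^M$, let the $\zeta_j$ be independent Bernoulli variables with means $\pi_j$. The expectations $\EX_\pi F_j$ are polynomials in $\pi$. By Brouwer's theorem there is a $\pi$ with
\[
\pi_j=\clip(2-M\,\EX_\pi F_j)\qquad\text{for all }j .
\]
Fix it, and let $\Lambda=\{j:\pi_j>0\}$. For $j\in\Lambda$ we have $\EX F_j<2/M$. Some $j$ has $\EX F_j\le1/M$, and therefore $\pi_j=1$. Thus $\pi$, and almost surely $\bar\zeta$, have maximum $1$ and vanish outside $\Lambda$. For either choice of $\eta$, \eqref{eq:gap} gives
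\begin{equation}\label{eq:eta}
\frac\eta{c_0}\ge\frac{\EX\Delta}N+\Big(1-\frac1N\sum_{j\in\Lambda}\EX u_j\Big).
\end{equation}
By \eqref{eq:def}, $N\sum_{j\in\Lambda}F_j\ge\sum_{j\in\Lambda}u_j-\Delta$. Hence $\sum_{j\in\Lambda}\EX F_j\ge1-\eta/c_0\ge3/4$, and
\begin{equation}\label{eq:large}
\sum_jI(\EX F_j)\ge\tfrac34\sqrt{\log(eM/2)}\ge1.76\sqrt d .
\end{equation}

If $j$ is not counted in $K(S)$, then $F_j$ takes the same value at all neighbors of $S$, so $\Var_iF_j(S)=0$ for all $i$. By \eqref{eq:l1}, $\sum_j\Var_iF_j\le(8\ep/c_0)^2$ for each $i$. Sum Lemma \ref{lem:iso} over $j$, and apply the Cauchy--Schwarz inequality to the at most $K$ nonzero terms. With \eqref{eq:small} and \eqref{eq:large}, this gives
\[
0.45\sqrt d\le\EX\sum_j\Big(\frac54\sum_i\Var_iF_j\Big)^{1/2}\le C\ep\sqrt n\;\EX\sqrt K .
\]
Since $K$ is a nonnegative integer, $\EX K\ge\max\{\EX\sqrt K,(\EX\sqrt K)^2\}$. By \eqref{eq:def} and \eqref{eq:eta},
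\[
\eta\ge\frac{c_0\,\EX K}{4N}\ge\frac cN\Big(\frac1\ep\sqrt{\frac dn}+\frac d{\ep^2n}\Big)\ge c\Psi(d).
\]

\medskip
\emph{Part (b).} We use two known lower bounds for randomized learners of a binary class of VC dimension $k\ge2$. The worst-case expected excess error is at least $c\min\{1,\sqrt{k/n}\}$ \cite[Chapter 14]{DGL}. Further, suppose that replacing one example changes every prediction probability by at most $\gamma$, and that the expected error is at most $\alpha\le1/4$ on all realizable distributions. Then $n\ge(k-1)/(8\gamma\alpha)$ \cite{DF}.

Take $k=8d$, and index the $v_j$ by the labelings $j\in\{0,1\}^k$ of $k$ points. Convert a labeled point $(i,y)$ into the example with $\zeta_j=\one\{j_i=y\}$ and a fresh uniform tag. Run $A$ to obtain $w$, and predict $1$ at $i$ with probability $\sum_jj_i\beta_j(w)$. The argument for \eqref{eq:l1} applies with any amount of randomness, and it shows that this learner has $\gamma\le2\ep/c_0$. The labeling $j$ has accuracy $\EX\zeta_j$, and the predictor has accuracy at least $\sum_j\beta_j(w)\EX\zeta_j$. By \eqref{eq:gap}, its expected excess error is at most $\risk(A)/c_0$. The two cited bounds now give (b). \hfill$\Box$

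\end{document}
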